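# ON THE LIMITS OF SEMIDEFINITE RELAXATIONS OF SET-SEMIDEFINITE CONSTRAINTS OVER POLYHEDRAL BISHOP-PHELPS CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichfelder and Povh wrote quadratic programs over a convex cone as linear programs over a matrix cone, and proposed semidefinite relaxations of that matrix cone. We measure a relaxation, chosen independently of the objective and the linear equations, by the factor it loses in the Loewner order. For every pointed polyhedral cone in $\mathbb R^n$ with nonempty interior, every semidefinite relaxation of size $r$ loses a factor of at least $c\sqrt{n/\log r}/\log^4 n$. The loss occurs on a concave quadratic program if its lifted equations are imposed up to a tolerance $\varepsilon\in(0,1]$, with $\log(r/\varepsilon)$ in place of $\log r$. For the Bishop-Phelps cones of the Manhattan and the Maximum norm with nonempty interior, the exponent $1/2$ is sharp among relaxations of size $\exp(n^{o(1)})$.

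*Mathematics Subject Classification.* 90C20; 90C22; 68Q17.

*Key words and phrases.* set-semidefinite cone; Bishop-Phelps cone; completely positive matrices; semidefinite extension complexity.

## 1. Introduction

Burer [5] reformulated nonconvex quadratic programs over the nonnegative orthant as completely positive programs. Eichfelder and Povh [7] extended this to a closed convex cone $K\subseteq\mathbb R^n$ by means of the closed cone

$$C^*_{\mathbb R_+\times K}=\Big\{\sum_i \binom{t_i}{x^i}\binom{t_i}{x^i}^{\!\top}: t_i\ge 0,\ x^i\in K\Big\}.$$

For Bishop-Phelps (BP) cones $K=\{x:\|x\|\le\phi^\top x\}$ they replace this matrix cone by a larger one with a semidefinite description, and they leave the quality of the resulting bounds open. We ask how good any such replacement can be. Quality is measured by the distortion of Definition 1.1, which controls the ratio lost when a convex quadratic form is maximized. The answer has two parts.

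(i) Our main result, proved in Section 2, concerns every pointed polyhedral cone $K\subseteq\mathbb R^n$ with nonempty interior. Each relaxation of $C^*_{\mathbb R_+\times K}$ of size $r$ has distortion at least
$$\frac{c}{\log^4 n}\sqrt{\frac{n}{\log r}}.$$
In particular, bounded distortion requires size $\exp(\Omega(n/\log^8 n))$. No complexity assumption is used.

(ii) In Section 3 a short argument with standard tools shows that the exponent cannot be raised. BP cones of the Manhattan and the Maximum norm have relaxations of size $O(n^2)$ and distortion $O(\sqrt{n\log n})$.

As in [7], the relaxation may depend on $K$, but not on the objective or the linear equations.

The completely positive cone of order at least five has no exact semidefinite description, by Bodirsky, Kummer and Thom [3]. That result gives no rate for the error. Lee, Raghavendra and Steurer [12] introduced the transfer of lower bounds from sums of squares to general semidefinite programs. Exponential and nearly exponential size bounds for combinatorial problems were obtained recently in [11, 14, 21]. Proposition 2.7 below is a transfer result of this type, and the principle is not ours. We prove a version for variables with a large alphabet in which each variable is copied only $O(\log n)$ times, because polynomially many copies would lower the exponent in (i). We know of no earlier result that gives this exponent for general relaxations.

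Our hard instances are linear equations between Fourier coefficients of probability vectors. Their analysis uses the construction of Grigoriev [10] and Schoenebeck [17], and Maurey's sampling argument in the manner of Rudelson and Vershynin [16]. Linear equations over large alphabets were used before in [2] to obtain polynomial gaps for the Lasserre hierarchy.

We write $\mathcal S^n_+$ for the positive semidefinite cone, $\preceq$ for the Loewner order and $[k]=\{1,\dots,k\}$. Logarithms are natural, and $c,C,c_1,C_1,\dots$ are positive absolute constants. A closed convex cone is *proper* if it is pointed and has nonempty interior. We assume $n\ge3$.

**Definition 1.1.** A *relaxation* is a convex cone $\mathcal R$ with $C^*_{\mathbb R_+\times K}\subseteq\mathcal R\subseteq\mathcal S^{n+1}_+$. It has *size* $r$ if it is a linear image of the intersection of $\mathcal S^r_+$ with a linear subspace. Its *distortion* $\gamma(\mathcal R)$ is the infimum of all $\gamma$ such that for each $Y\in\mathcal R$ there is $Y'\in C^*_{\mathbb R_+\times K}$ with
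$$Y'\preceq Y\preceq\gamma Y'.$$

The requirement $\mathcal R\subseteq\mathcal S_+^{n+1}$ can always be added at a cost of $n+1$ in size. If $K$ is proper, then $\mathcal R$ is full-dimensional and hence $r\ge n+1$.

For equations $Ax=b$ and a positive semidefinite matrix
$$Y=\begin{pmatrix}1&x^\top\\ x&X\end{pmatrix}\tag{1}$$
we put
$$L=\{x\in K:Ax=b\},\qquad \operatorname{res}(Y)=\big\langle(-b,A)^\top(-b,A),\,Y\big\rangle .$$
The residual $\operatorname{res}(Y)$ vanishes exactly when $Y$ satisfies the lifted equations $Ax=b$ and $\operatorname{Diag}(AXA^\top)=b\circ b$ of [5, 7]. The next lemma explains the role of the distortion.

**Lemma 1.2.** *Let $\gamma(\mathcal R)<\infty$, let $P\succeq0$, and let $Y\in\mathcal R$ have the form (1).*

(a) *If $u^\top Pu\le 1+\|Au-b\|_2^2$ for all $u\in K$, then $\langle P,X\rangle\le\gamma(\mathcal R)(1+\operatorname{res}(Y))$.*

(b) *If $L$ is nonempty and compact and $\operatorname{res}(Y)=0$, then $\langle P,X\rangle\le\gamma(\mathcal R)\max_{u\in L}u^\top Pu$.*

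*Proof.* Let $\gamma>\gamma(\mathcal R)$ and take $Y'$ from Definition 1.1, with factors $(t_i,x^i)\in\mathbb R_+\times K$. Then
$$\sum_i t_i^2\le1,\qquad \sum_i\|Ax^i-t_ib\|_2^2\le\operatorname{res}(Y),\qquad \langle P,X\rangle\le\gamma\sum_i (x^i)^\top Px^i .$$
In (a), homogeneity and continuity give $(x^i)^\top Px^i\le t_i^2+\|Ax^i-t_ib\|_2^2$. In (b) we have $x^i/t_i\in L$ if $t_i>0$, and $x^i=0$ otherwise because $L$ is bounded. Summing over $i$ proves both claims. ∎

## 2. A lower bound for all semidefinite relaxations

We first construct equations whose nonnegative solutions all have small norm, although sums of squares of low degree cannot exclude a $0/1$ solution. Then we pass from sums of squares to arbitrary relaxations, and from the orthant to arbitrary proper polyhedral cones.

### 2.1. Equations on a product of simplices

Let $q=2^h\ge2$, let $\Gamma=\mathbb F_2^h$, and let $k\ge2$ be even. The characters of $\Gamma$ are $\chi_a(z)=(-1)^{a\cdot z}$. For $\alpha,z\in\Gamma^k$ put $\chi_\alpha(z)=\prod_j\chi_{\alpha_j}(z_j)$ and $|\alpha|=\#\{j:\alpha_j\ne0\}$. A scalar or matrix function on $\Gamma^k$ is written $g=\sum_\alpha\hat g(\alpha)\chi_\alpha$. It has *degree* at most $d$ if $\hat g(\alpha)=0$ for $|\alpha|>d$. Expectations over finite sets are uniform unless stated otherwise.

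A *slot* is a pair $(j,a)$ with $j\in[k]$ and $a\in\Gamma\setminus\{0\}$. For $\mu=(\mu_1,\dots,\mu_k)$ with $\mu_j\in\mathbb R^\Gamma$ let
$$\mu[j,a]=\sum_{z\in\Gamma}\chi_a(z)\mu_j(z).$$
Given a perfect matching $M$ of the slots and signs $\sigma_e\in\{\pm1\}$ for $e\in M$, define the quadratic forms
$$N(\mu)=\sum_s\mu[s]^2,\qquad V(\mu)=\sum_{e=\{s,s'\}\in M}\big(\mu[s]-\sigma_e\mu[s']\big)^2 .$$
If all $\mu_j$ are point masses, then $N(\mu)=k(q-1)$. For suitable signs, probability vectors with small $V$ have much smaller $N$.

**Lemma 2.1.** *For every perfect matching $M$ there are signs such that all probability vectors $\mu_1,\dots,\mu_k$ satisfy*
$$N(\mu)\le C_1\big(k\log^3q+V(\mu)\log q\big).$$

*Proof.* Let $\Delta=\{2^{-i}:0\le i\le\lceil h/2\rceil\}$. For $\delta\in\Delta$ put $t_\delta=\lceil32\delta^{-2}\log(2q)\rceil$. Let $\mathcal N_\delta$ consist of all $\nu=(\nu_1,\dots,\nu_k)$ in which each $\nu_j$ is an average of $t_\delta$ point masses, so that $|\mathcal N_\delta|\le q^{kt_\delta}$.

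Sample $t_\delta$ points from a probability vector $\mu_j$. By Hoeffding's inequality, the empirical mean of a given character deviates from its expectation by more than $\delta/4$ with probability at most $1/q$. There are $q-1$ nontrivial characters. Treating each $j$ separately, we see that each $\mu$ has an approximant $\nu\in\mathcal N_\delta$ with
$$|\mu[s]-\nu[s]|\le\delta/4\quad\text{for all slots } s.\tag{2}$$

For $\nu\in\mathcal N_\delta$, let $M_\delta(\nu)$ be the set of edges $\{s,s'\}\in M$ with $|\nu[s]|,|\nu[s']|\ge3\delta/4$. Call such an edge *wrong* if $\sigma_e\nu[s]\nu[s']<0$. For independent uniform signs, fewer than a quarter of these edges are wrong with probability at most $\exp(-|M_\delta(\nu)|/8)$. Since $\sum_{\delta\in\Delta}q^{-kt_\delta}<1$, a union bound gives signs with the following property. Whenever $|M_\delta(\nu)|\ge16kt_\delta\log q$, at least a quarter of the edges of $M_\delta(\nu)$ are wrong.

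Now fix $\mu$, and put $m_e=\min(|\mu[s]|,|\mu[s']|)$ for $e=\{s,s'\}$. Choose $\nu$ as in (2). Every edge with $m_e\ge\delta$ lies in $M_\delta(\nu)$, and every wrong edge contributes at least $\delta^2$ to $V(\mu)$. Hence
$$\delta^2\,\#\{e:m_e\ge\delta\}\le16k\delta^2t_\delta\log q+4V(\mu)\le Ck\log^2q+4V(\mu).$$
Moreover,
$$m_e^2\le\frac1q+4\sum_{\delta\in\Delta,\ \delta\le m_e}\delta^2,\qquad \mu[s]^2+\mu[s']^2\le3m_e^2+2\big(\mu[s]-\sigma_e\mu[s']\big)^2 .$$
Sum over the edges and use $|M|\le kq/2$ and $|\Delta|\le h+1$. ∎

For a set $T$ of slots define $\alpha(T)\in\Gamma^k$ by $\alpha(T)_j=\sum_{(j,a)\in T}a$. For $F\subseteq M$ let $\alpha(F)$ be the value of $\alpha$ on the union of the edges in $F$. Then $\alpha(F\triangle F')=\alpha(F)+\alpha(F')$.

**Lemma 2.2.** *Let $c_1=90^{-3}$. There is a perfect matching $M$ such that*
$$|\alpha(F)|>\frac{|F|}{\log(4k)}\qquad\text{for all }F\subseteq M\text{ with }1\le|F|\le c_1k/q .$$

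*Proof.* Fix an integer $f$ with $1\le f\le c_1k/q$. Put $w=\lfloor f/\log(4k)\rfloor$ and $y=(fq/k)^{1/3}\le1/90$. Give a set of $t$ slots the weight $(y/q)^t$.

A nonempty subset of $\Gamma\setminus\{0\}$ with sum zero has $t\ge3$ elements, and there are at most $q^{t-1}/t!$ such subsets of size $t$. For fixed $j$, the sets of slots $(j,a)$ with sum zero therefore have total weight at most $1+y^3/q$. All sets of slots with this $j$ have total weight at most $3$. So the sets $T$ with $|\alpha(T)|\le w$ have total weight at most
$$\sum_{i\le w}\binom ki3^i\,(1+y^3/q)^k\le(4k)^w\exp(ky^3/q)\le \mathrm e^{2f}.$$
Consequently at most $(\mathrm e^2q^2/y^2)^f$ of them have $2f$ elements.

A given set of $2f$ slots is a union of edges of a uniformly random perfect matching with probability
$$\prod_{i=0}^{f-1}\frac{2f-1-2i}{k(q-1)-1-2i}\le\Big(\frac{4f}{kq}\Big)^f=\Big(\frac{4y^3}{q^2}\Big)^f .$$
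The expected number of violating sets $F$ of size $f$ is thus at most $(4\mathrm e^2y)^f\le3^{-f}$. The sum over $f\ge1$ is less than one. ∎

From now on $M$ is as in Lemma 2.2 and the signs are as in Lemma 2.1. The value of $V$ at the point masses in $z_1,\dots,z_k$ is
$$v(z)=\sum_{e\in M}\big(2-2\sigma_e\chi_{\alpha(e)}(z)\big)\in[0,2kq].$$
The following construction is that of [10, 17].

**Lemma 2.3.** *Let $d\ge1$ be an integer with $4d\log(4k)\le c_1k/q$. There is a linear functional $\Psi$ on the real functions on $\Gamma^k$ with $\Psi(1)=1$, $\Psi(v)=0$ and*
$$|\Psi(\chi_\alpha)|\le1\ \text{ for all }\alpha,\qquad \Psi(g^2)\ge0\ \text{ for all $g$ of degree at most } d.\tag{3}$$

*Proof.* Call $F\subseteq M$ *short* if $|F|\le2d\log(4k)$. The symmetric difference of two short sets has at most $c_1k/q$ edges. By Lemma 2.2, $\alpha$ is therefore injective on short sets. Put $\Psi(\chi_{\alpha(F)})=\prod_{e\in F}\sigma_e$ for short $F$, and let $\Psi$ vanish on all other characters. The empty set and the single edges are short, so $\Psi(1)=1$ and $\Psi(v)=0$.

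On $\{\beta:|\beta|\le d\}$ write $\beta\sim\beta'$ if $\Psi(\chi_{\beta+\beta'})\neq0$. Suppose $\beta+\beta'=\alpha(F)$ and $\beta'+\beta''=\alpha(F')$ with $F,F'$ short. Then $|\alpha(F\triangle F')|\le2d$, so $F\triangle F'$ is short by Lemma 2.2, and
$$\Psi(\chi_{\beta+\beta''})=\Psi(\chi_{\beta+\beta'})\,\Psi(\chi_{\beta'+\beta''}).$$
Thus $\sim$ is an equivalence relation. The matrix $(\Psi(\chi_{\beta+\beta'}))_{|\beta|,|\beta'|\le d}$ is block diagonal, with one positive semidefinite block of rank one for each class. This gives (3). ∎

### 2.2. From sums of squares to semidefinite factorizations

For $1<p\le2$ and a positive semidefinite random matrix $Z$ with finitely many values, put
$$\operatorname{Ent}(Z)=\mathbb E\operatorname{tr}Z^p-\operatorname{tr}(\mathbb EZ)^p .$$
We use the subadditivity theorem of Chen and Tropp [6, Theorems 1.3 and 1.5]. It states that, if $Z$ is a function of independent variables $\xi,\xi'$, then
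$$\operatorname{Ent}(Z)\le\mathbb E\operatorname{Ent}(Z\mid\xi)+\mathbb E\operatorname{Ent}(Z\mid\xi').$$
Since $\mathbb E\operatorname{Ent}(Z\mid\xi)=\operatorname{Ent}(Z)-\operatorname{Ent}(\mathbb E[Z\mid\xi])$, this is the case $m=2$ of
$$\sum_{i=1}^m\operatorname{Ent}\big(\mathbb E[Z\mid\xi_i]\big)\le\operatorname{Ent}(Z)\tag{4}$$
for functions of independent $\xi_1,\dots,\xi_m$. The general case follows by induction, with $\xi=(\xi_1,\dots,\xi_{m-1})$ and $\xi'=\xi_m$.

**Lemma 2.4.** *Let $1<p\le2$, $\lambda\ge1$ and $m\ge2\lambda^2/(p-1)$. Put $\omega_0=1$ and $\omega_a=\lambda^{-1/2}$ for $a\in\Gamma\setminus\{0\}$. For $Z:\Gamma^m\to\mathcal S^s_+$ let $Z_i(z)=\mathbb E[Z(w)\mid w_i=z]$. Then there are $G_1,\dots,G_m\in\mathcal S_+^{qs}$, with blocks $G_i[a,a']$ of order $s$, such that*
$$Z_i(z)=\sum_{a,a'\in\Gamma}\omega_a\omega_{a'}\chi_a(z)\chi_{a'}(z)\,G_i[a,a'],\qquad \frac1m\sum_{i=1}^m\operatorname{tr}G_i^p\le\mathbb E\operatorname{tr}Z^p .$$

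*Proof.* Let $\bar Z=\mathbb EZ$. Fix $i$, put $R(z)=Z_i(z)^{1/2}$, and define $G_i[a,a']=\hat R(a)\hat R(a')/(\omega_a\omega_{a'})$. This is a Gram matrix and satisfies the required identity. By Parseval's identity, its nonzero eigenvalues are those of
$$W=\sum_a\omega_a^{-2}\hat R(a)^2=\bar Z+(\lambda-1)D,\qquad\text{where } D=\sum_{a\ne0}\hat R(a)^2 .$$
Parseval's identity also gives $0\preceq D\preceq\bar Z$ and $D\preceq\mathbb E(R-\bar Z^{1/2})^2$. In particular $W\preceq\lambda\bar Z$. Convexity of $\operatorname{tr}(\cdot)^p$ and operator monotonicity of $t^{p-1}$ yield
$$\operatorname{tr}W^p-\operatorname{tr}\bar Z^p\le p(\lambda-1)\operatorname{tr}(W^{p-1}D)\le2\lambda^2\operatorname{tr}(\bar Z^{p-1}D).\tag{5}$$

For real numbers $t,\beta\ge0$ we have
$$(p-1)\beta^{p-1}(\sqrt t-\sqrt\beta)^2\le t^p-\beta^p-p\beta^{p-1}(t-\beta).$$
By homogeneity and continuity it suffices to check this for $\beta=1$ and $t>0$. There it follows from $t^p\ge t+(p-1)t\log t$ and $t\log t\ge2t-2\sqrt t$.

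Apply this inequality to each eigenvalue $t$ of $Z_i(z)$ and each eigenvalue $\beta$ of $\bar Z$. Multiply by the squared inner product of the corresponding unit eigenvectors and sum. The result is
$$(p-1)\operatorname{tr}\big(\bar Z^{p-1}(R(z)-\bar Z^{1/2})^2\big)\le\operatorname{tr}Z_i(z)^p-\operatorname{tr}\bar Z^p-p\operatorname{tr}\big(\bar Z^{p-1}(Z_i(z)-\bar Z)\big).$$
Averaging over $z$ gives $(p-1)\operatorname{tr}(\bar Z^{p-1}D)\le\operatorname{Ent}(Z_i)$. With (5) we obtain $\operatorname{tr}G_i^p\le\operatorname{tr}\bar Z^p+m\operatorname{Ent}(Z_i)$. Now average over $i$ and use (4). ∎

Put $\Lambda=12^4$. For $w\in\Gamma^{k\times m}$ and $\iota\in[m]^k$ write $w_\iota=(w_{1,\iota_1},\dots,w_{k,\iota_k})\in\Gamma^k$. In the rest of this subsection, $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

**Lemma 2.5.** *Let $m\ge8\mathrm e^2\Lambda^4\log(kq)$, and let $Z:\Gamma^{k\times m}\to\mathcal S_+^r$ satisfy $\operatorname{tr}Z(w)\le1$ for all $w$. There are $\iota\in[m]^k$ and a matrix function $R$ on $\Gamma^k$ with*
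$$\mathbb E[Z(w)\mid w_\iota=z]=R(z)R(z)^\top,\qquad\sum_\alpha\Lambda^{2|\alpha|}\|\hat R(\alpha)\|^2\le2r .$$

*Proof.* Let $p=1+1/\log(kq)$ and $\lambda=2\mathrm e\Lambda^2$, so that Lemma 2.4 applies. Starting from $Z^{(0)}=Z$, we construct functions $Z^{(j)}$ of the rows $j+1,\dots,k$ of $w$, with values in $\mathcal S_+^{q^jr}$.

For each value of these rows, apply Lemma 2.4 to $Z^{(j-1)}$ as a function of row $j$. Averaging the trace inequality over the rows $j+1,\dots,k$ gives a single index $\iota_j$ with $\mathbb E\operatorname{tr}G_{\iota_j}^p\le\mathbb E\operatorname{tr}(Z^{(j-1)})^p$. Put $Z^{(j)}=G_{\iota_j}$.

The constant matrix $G=Z^{(k)}$ satisfies $\operatorname{tr}G^p\le1$. The identity in Lemma 2.4 is linear in $G_i$, so it commutes with conditional expectations over the later rows. Hence
$$\mathbb E[Z(w)\mid w_\iota=z]=\sum_{\alpha,\beta\in\Gamma^k}\lambda^{-(|\alpha|+|\beta|)/2}\chi_\alpha(z)\chi_\beta(z)\,G[\alpha,\beta].$$
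Write $G[\alpha,\beta]=H_\alpha H_\beta^\top$ and put $\hat R(\alpha)=\lambda^{-|\alpha|/2}H_\alpha$.

The principal submatrix of $G$ belonging to $|\alpha|=\ell$ has order at most $r(kq)^\ell$. By Hölder's inequality for Schatten norms, its trace is at most $(r(kq)^\ell)^{1-1/p}\le r\mathrm e^\ell$. The sum in the statement is therefore at most $r\sum_{\ell\ge0}(\mathrm e\Lambda^2/\lambda)^\ell=2r$. ∎

Lemma 2.5 controls the second moment of the part of $R$ of high degree. The next lemma will give the fourth moment, with constants that do not depend on $q$.

**Lemma 2.6.** *Let $u_0,\dots,u_k$ be vectors with $\|\sum_\ell\theta^\ell u_\ell\|\le1$ for all $\theta\in[0,1]$, and put $\rho^2=\sum_\ell\Lambda^{2\ell}\|u_\ell\|^2$. Then, for every integer $d\ge1$,*
$$\Big\|\sum_{\ell>d}u_\ell\Big\|^4\le16\Lambda^{1-d}\rho^2 .$$

*Proof.* For every $j\ge0$ we have $\sum_{\ell>j}\|u_\ell\|\le\rho\Lambda^{-j}$. If $\rho\le\Lambda^d$, the left side of the claim is at most $(\rho\Lambda^{-d})^4\le\rho^2\Lambda^{-2d}$.

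Otherwise choose $j>d$ with $\Lambda^{j-1}<\rho\le\Lambda^j$. The polynomial $\sum_{\ell\le j}\theta^\ell u_\ell$ has norm at most $2$ on $[0,1]$. By Bernstein's classical growth estimate, a scalar polynomial of degree at most $j$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt8)^j\le6^j$ on the set $\{\theta\in\mathbb C:|\theta|+|\theta-1|\le3\}$. This set contains the unit disc, so the coefficients of such a polynomial are at most $6^j$ in absolute value.

Taking inner products with unit vectors, we get $\|u_\ell\|\le2\cdot6^j$ for $\ell\le j$. Therefore
$$\Big\|\sum_{\ell>d}u_\ell\Big\|\le1+2(d+1)6^j\le2\cdot12^j .$$
The fourth power is at most $16\Lambda^j\le16\Lambda^{2-j}\rho^2\le16\Lambda^{1-d}\rho^2$. ∎

The array $g(w_\iota+y)$ below is a pattern matrix in the sense of Sherstov [18], over the alphabet $\Gamma$. Rescaling a factorization, as in the first step of the proof, goes back to [4].

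**Proposition 2.7.** *There is a constant $C_2$ with the following property. Let $m\ge C_2\log(kq)$ and $g:\Gamma^k\to[0,1]$. Suppose that there are matrices $U_{\iota,y},Z(w)\in\mathcal S_+^r$ with*
$$g(w_\iota+y)=\langle U_{\iota,y},Z(w)\rangle\qquad\text{for all }\iota\in[m]^k,\ y\in\Gamma^k,\ w\in\Gamma^{k\times m}.$$
*If a linear functional $\Psi$ satisfies (3) for an integer $d\ge1$, then $\Psi(g)\ge-C_2r^22^{-d}$.*

*Proof.* We may assume $g\ne0$. After compressing all matrices to the span of the ranges of the $Z(w)$, the convex hull of the $Z(w)$ contains a positive definite matrix. This does not increase $r$.

Let $Z^*$ maximize the determinant on this convex hull. Apply a congruence to the $Z(w)$ and the inverse adjoint congruence to the $U_{\iota,y}$, so that $Z^*=I/r$. The optimality condition $\langle (Z^*)^{-1},Z(w)-Z^*\rangle\le0$ gives $\operatorname{tr}Z(w)\le1$. From $\langle U_{\iota,y},Z^*\rangle\le1$ we get $\|U_{\iota,y}\|\le\operatorname{tr}U_{\iota,y}\le r$.

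Take $\iota$ and $R$ from Lemma 2.5, and write $U(y)=U_{\iota,y}$. Then $\|R(z)\|\le1$ and $g(z+y)=\langle U(y),R(z)R(z)^\top\rangle$ for all $y,z$. Hence
$$g(z)=\mathbb E_y\big\langle U(y),(RR^\top)(z+y)\big\rangle .$$
Split $R=R'+R''$, where $R'$ collects the terms with $|\alpha|\le d$. The function $g'(z)=\mathbb E_y\|U(y)^{1/2}R'(z+y)\|^2$ is a sum of squares of functions of degree at most $d$. Thus $\Psi(g')\ge0$.

Put
$$D=RR^\top-R'R'^\top=RR''^\top+R''R^\top-R''R''^\top .$$
The Fourier coefficients of $g-g'$ are $\langle\hat U(\alpha),\hat D(\alpha)\rangle$. By (3), the Cauchy-Schwarz inequality and Parseval's identity,
$$|\Psi(g-g')|\le r\,(\mathbb E\|D\|^2)^{1/2}\le r\Big(2(\mathbb E\|R''\|^2)^{1/2}+(\mathbb E\|R''\|^4)^{1/2}\Big).\tag{6}$$

Lemma 2.5 gives $\mathbb E\|R''\|^2\le2r\Lambda^{-2d}$. For the fourth moment, fix $z$ and let $u_\ell=\sum_{|\alpha|=\ell}\hat R(\alpha)\chi_\alpha(z)$. Then $\sum_\ell\theta^\ell u_\ell$ is the mean of $R(z')$, where independently each $z'_j$ is set to $z_j$ with probability $\theta$ and is drawn uniformly otherwise. Its norm is at most $1$, so Lemma 2.6 applies.

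The mean of $\rho^2$ over $z$ is at most $2r$ by Lemma 2.5. Hence $\mathbb E\|R''\|^4\le32r\Lambda^{1-d}$. Inserting both moments in (6) finishes the proof. ∎

### 2.3. Polyhedral cones

We need two standard facts. The first is one direction of the factorization theorem [8, 9]. The second is a projective degeneration to the orthant, of the kind studied by Benzécri [1].

**Lemma 2.8.** *Let $\mathcal F=\pi(\mathcal S_+^r\cap\mathcal A)$ be nonempty, with $\pi$ linear and $\mathcal A$ an affine subspace. Let $Y_w\in\mathcal F$ be points and let $f_i$ be affine functions that are nonnegative on $\mathcal F$. Then $f_i(Y_w)=\langle U_i,Z_w\rangle$ for suitable $U_i,Z_w\in\mathcal S_+^{r+1}$.*

*Proof.* After passing to the smallest face of $\mathcal S_+^r$ that contains $\mathcal S_+^r\cap\mathcal A$, we may assume that $\mathcal A$ contains a positive definite matrix. Conic duality gives $f_i\circ\pi=\langle U_i',\cdot\rangle+\beta_i$ on $\mathcal A$, with $U_i'\succeq0$ and $\beta_i\ge0$. Choose a preimage $Z_w'\in\mathcal S_+^r\cap\mathcal A$ of $Y_w$, and put $U_i=U_i'\oplus\beta_i$ and $Z_w=Z_w'\oplus1$. ∎

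**Lemma 2.9.** *Let $K\subseteq\mathbb R^n$ be a proper polyhedral cone. There are invertible matrices $S_\eta,T_\eta$, $\eta>0$, with $S_\eta\mathbb R_+^n\subseteq K$, $T_\eta K\subseteq\mathbb R_+^n$, and $T_\eta S_\eta\to I$ as $\eta\to0$.*

*Proof.* Take faces $\{0\}=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_n=K$ and points $x^i\in F_i\setminus F_{i-1}$. Faces of $K$ are exposed. So there are linear forms $f_i\ge0$ on $K$ that vanish on $F_{i-1}$ and satisfy $f_i(x^i)=1$.

Let $S_\eta$ have the columns $\eta^jx^j$, and let $T_\eta$ have the rows $\eta^{-i}f_i$. The entries $\eta^{j-i}f_i(x^j)$ of $T_\eta S_\eta$ are $0$ for $j<i$ and $1$ for $j=i$, and they tend to $0$ for $j>i$. ∎

**Theorem 2.10.** *There is a constant $c_0>0$ with the following property. Let $K\subseteq\mathbb R^n$ be a proper polyhedral cone, let $\mathcal R$ be a relaxation of $C^*_{\mathbb R_+\times K}$ of size $r$, and let $0<\varepsilon\le1$. Then there are $P\succeq0$ and equations $Ax=b$, with $L$ nonempty and compact, such that*
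$$x^\top Px\le1+\|Ax-b\|_2^2\qquad\text{for all }x\in K,\tag{7}$$
*while some $Y\in\mathcal R$ of the form (1) satisfies*
$$\operatorname{res}(Y)\le\varepsilon\qquad\text{and}\qquad\langle P,X\rangle\ge\frac{c_0}{\log^4n}\sqrt{\frac n{\log(r/\varepsilon)}}.\tag{8}$$

*Proof. Parameters.* Let $d$ be the least positive integer with $C_2(r+1)^22^{-d}<\varepsilon/(4n)$. Put
$$m=\lceil C_2\log n\rceil,\qquad\kappa=\lceil4d\log(4n)/c_1\rceil .$$
Since $r>n$, we have $m\kappa\le C\log(r/\varepsilon)\log^2n$.

If $4m\kappa>n$, the lower bound in (8) is at most $1/2$ for small $c_0$. It then suffices to take a unit vector $b\in K$, $A=I$, $P=I/2$ and $Y=\binom1b\binom1b^\top$.

Otherwise let $q\ge2$ be the largest power of two with $m\kappa q^2\le n$, and let $k=\kappa q$. Then $kmq\le n$, the parameter conditions of Lemma 2.3 and Proposition 2.7 hold, and
$$q\ge\frac{c}{\log n}\sqrt{\frac n{\log(r/\varepsilon)}}.\tag{9}$$

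*Forms on the orthant.* Index $kmq$ of the coordinates of $\mathbb R^n$ by $[k]\times[m]\times\Gamma$. Partition all coordinates into *cells*: one cell of size $q$ for each pair $(j,i)\in[k]\times[m]$, and a singleton for each remaining coordinate. Put
$$V_0(t,u)=\sum_{\text{cells }J}\Big(\sum_{l\in J}u_l-t\Big)^2 .$$
For $\iota\in[m]^k$, $y\in\Gamma^k$ and $u\in\mathbb R^n$, define $\mu_j(z)=u_{j,\iota_j,z+y_j}$. Let $N_{\iota,y}(u)=N(\mu)$ and $V_{\iota,y}(u)=V(\mu)$. We identify these quadratic forms in $(t,u)$ with symmetric matrices of order $n+1$.

Let $u\ge0$. Each $\mu_j$ has total mass at most $\tau=1+V_0(1,u)^{1/2}$. So $\mu_j/\tau$ becomes a probability vector when a nonnegative constant vector is added, and this addition does not change any slot value. We have $\tau^2\le2+2V_0(1,u)$. With $\Theta=2C_1k\log^3n$, Lemma 2.1 therefore gives
$$N_{\iota,y}(u)\le\Theta\,\big(1+V_0(1,u)+V_{\iota,y}(u)\big)\qquad\text{for all }u\ge0.\tag{10}$$

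*A point of the relaxation.* For $w\in\Gamma^{k\times m}$, let $u_w\in\{0,1\}^n$ have its ones at the coordinates $(j,i,w_{j,i})$ and at the singletons. Let $Y_w=\binom1{u_w}\binom1{u_w}^\top$, so that $\langle V_{\iota,y},Y_w\rangle=v(w_\iota+y)$.

Fix $\eta>0$. Let $\mathcal F$ be the set of matrices $Y^0$ in the affine hull of the $Y_w$ for which
$$Y:=(1\oplus S_\eta)\,Y^0\,(1\oplus S_\eta)^\top\in\mathcal R .\tag{11}$$
Since $S_\eta$ is invertible, $\mathcal F$ has the form required in Lemma 2.8 and consists of positive semidefinite matrices. It contains every $Y_w$, because $S_\eta u_w\in K$. Affine equations valid for all $Y_w$ hold on $\mathcal F$. Thus each $Y^0\in\mathcal F$ has upper left entry $1$ and satisfies
$$\operatorname{tr}Y^0\le n+1,\qquad\langle V_0,Y^0\rangle=0,\qquad\langle N_{\iota,y},Y^0\rangle=k(q-1).\tag{12}$$

We claim that there are $\iota$, $y$ and $Y^0\in\mathcal F$ with
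$$\langle V_{\iota,y},Y^0\rangle<\varepsilon/2.\tag{13}$$
Suppose not. Then $g=(v-\varepsilon/2)/(2n)$ takes values in $[0,1]$, and Lemma 2.8 factorizes $g(w_\iota+y)$ with matrices of order $r+1$. For the functional of Lemma 2.3, Proposition 2.7 gives
$$-\frac{\varepsilon}{4n}=\Psi(g)\ge-C_2(r+1)^22^{-d}.$$
This contradicts the choice of $d$.

*The program.* With $\iota,y,Y^0$ from (13), define $Y$ by (11) and $P$ by
$$x^\top Px=N_{\iota,y}(T_\eta x)/\Theta .$$
Let the entries of $Ax-b$ be the affine functions whose squares are summed in $V_0(1,T_\eta x)+V_{\iota,y}(T_\eta x)$. Since $T_\eta K\subseteq\mathbb R^n_+$, inequality (10) gives (7).

Put $Y^1=(1\oplus T_\eta S_\eta)Y^0(1\oplus T_\eta S_\eta)^\top$. Then
$$\operatorname{res}(Y)=\langle V_0+V_{\iota,y},Y^1\rangle,\qquad\langle P,X\rangle=\langle N_{\iota,y},Y^1\rangle/\Theta .$$
Although $Y^0$ depends on $\eta$, it is bounded by (12), so $Y^1-Y^0\to0$ as $\eta\to0$. There are only finitely many pairs $(\iota,y)$. For small $\eta$, (12) and (13) therefore give $\operatorname{res}(Y)\le\varepsilon$ and
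$$\langle P,X\rangle\ge\frac{k(q-1)}{2\Theta}\ge\frac q{8C_1\log^3n}.$$
Together with (9), this is (8).

Finally, $L$ is compact because $T_\eta L\subseteq[0,1]^n$. Let $\bar u>0$ be the vector that is uniform with sum $1$ on each cell. Then $V_0(1,\bar u)=V_{\iota,y}(\bar u)=0$. For small $\eta$ we have $(T_\eta S_\eta)^{-1}\bar u\ge0$, and hence $S_\eta(T_\eta S_\eta)^{-1}\bar u\in L$. ∎

**Corollary 2.11.** *If $K\subseteq\mathbb R^n$ is a proper polyhedral cone, then every relaxation $\mathcal R$ of size $r$ satisfies*
$$\gamma(\mathcal R)\ge\frac{c_0}{2\log^4n}\sqrt{\frac n{\log r}} .$$

*Proof.* Apply Theorem 2.10 with $\varepsilon=1$, and then Lemma 1.2(a). ∎

**Remark 2.12.** Minimizing $-x^\top Px$ over $L$ is an instance of problem (QP) of [7] with a concave objective and no binary variables. By (7) and Lemma 1.2(a), the exact cone gives a value of at least $-1-\varepsilon$ even when the residual $\varepsilon$ is allowed. The gap (8) is therefore due to the relaxation. One may take $\varepsilon=1/r$ at the cost of a constant factor. The proof does not cover $\varepsilon=0$, whereas Corollary 2.11 involves no tolerance.

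## 3. Relaxations for Bishop-Phelps cones

For $p\in\{1,2,\infty\}$ and $\phi\in\mathbb R^n$ let $\mathrm K^p_\phi=\{x:\|x\|_p\le\phi^\top x\}$. These cones are closed and pointed, and they have interior points whenever the dual norm of $\phi$ exceeds $1$. For $p=1$ and $p=\infty$ they are polyhedral. Write $\gamma_r(K)$ for the infimum of the distortions of all relaxations of size at most $r$.

The upper bounds come from doubly nonnegative matrices, that is, positive semidefinite matrices with nonnegative entries. They give a familiar relaxation of concave quadratic programs, see [15]. The next proof combines Sinkhorn scaling [19] with a truncated random vector, in the spirit of [13].

**Lemma 3.1.** *For every doubly nonnegative matrix $Y$ of order $s\ge2$ there is a completely positive matrix $Y'$ with $Y'\preceq Y\preceq C\sqrt{s\log s}\;Y'$.*

*Proof.* Let $\mathbf 1$ be the all-ones vector. By adding a small multiple of $\mathbf 1\mathbf 1^\top$ and using compactness, we may assume that $Y$ has positive entries. By [19], $DYD$ is doubly stochastic for some positive diagonal matrix $D$. The claim is invariant under this scaling, so assume $Y\mathbf 1=\mathbf 1$. Then $0\preceq Y\preceq I$.

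Put $\tau=(s\log s)^{-1/2}<1$, and let $Z$ be the part of the spectral decomposition of $Y$ with eigenvalues at most $\tau$. The matrix $Y^2=YY^\top$ is completely positive, and
$$Y^2\preceq Y,\qquad \tfrac1s\mathbf 1\mathbf 1^\top+Z\preceq Y,\qquad Y\preceq\tau^{-1}Y^2+Z .$$

Let $\xi$ be a centered Gaussian vector with covariance $Z$, and put $t^2=2\tau\log(24s)$. Since $Z_{ii}\le\tau$, the event $\|\xi\|_\infty>t$ has probability at most $1/12$. Let $\xi'$ be $0$ on this event and equal to $\xi$ elsewhere, and put $Z'=\mathbb E\,\xi'\xi'^\top$. The Cauchy-Schwarz inequality and $\mathbb E(a^\top\xi)^4=3(a^\top Za)^2$ give $Z/2\preceq Z'\preceq Z$.

The vector $\mathbf 1+\xi'/t$ is nonnegative and $\mathbb E\xi'=0$. Hence $Y_1=\frac1s\mathbf 1\mathbf 1^\top+Z'/(st^2)$ is completely positive. As $st^2\ge1$, we have $Y_1\preceq Y$, and also $Z\preceq2st^2Y_1$. Thus $Y'=(Y^2+Y_1)/2$ satisfies $Y'\preceq Y\preceq\max(2/\tau,4st^2)\,Y'$. ∎

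**Lemma 3.2.** *Suppose that $\mathbb R_+\times K=\Pi(\mathbb R^s_+\cap E)$ for a matrix $\Pi$ and a subspace $E\subseteq\mathbb R^s$, $s\ge2$. Then there is a relaxation of size $s(s+1)/2$ with distortion at most $C\sqrt{s\log s}$.*

*Proof.* Let $\mathcal R$ consist of all $\Pi Y\Pi^\top$, where $Y$ is doubly nonnegative with range in $E$. This is a relaxation, described by one block of order $s$ and $s(s-1)/2$ blocks of order one. Take $Y'$ from Lemma 3.1. Since $Y'\preceq Y$, its nonnegative factors lie in $E$. So $\Pi Y'\Pi^\top\in C^*_{\mathbb R_+\times K}$, and both Loewner inequalities are preserved by $\Pi$. ∎

### 3.1. The Euclidean norm

This case is known and serves only for comparison. If $\|\phi\|_2>1$, then $\mathrm K^2_\phi$ is linearly isomorphic to the second order cone [7, Lemma 3.6]. The results of Sturm and Zhang [20] on one concave quadratic and one linear inequality imply that the conditions in [7, Lemma 3.8] are also sufficient. So distortion $1$ is attained with size $O(n)$, and polyhedrality cannot simply be dropped from Theorem 2.10.

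### 3.2. The Manhattan norm

**Corollary 3.3.** *If $\mathrm K^1_\phi$ has nonempty interior and $r\ge(n+1)(2n+3)$, then*
$$\frac{c}{\log^4n}\sqrt{\frac n{\log r}}\ \le\ \gamma_r(\mathrm K^1_\phi)\ \le\ C\sqrt{n\log n}.\tag{14}$$

*Proof.* The lower bound is Corollary 2.11. The cone $\mathbb R_+\times\mathrm K^1_\phi$ is the image of
$$\{(t,x^+,x^-,u)\in\mathbb R_+^{2n+2}:\mathbf 1^\top(x^++x^-)+u=\phi^\top(x^+-x^-)\}$$
under $(t,x^+,x^-,u)\mapsto(t,x^+-x^-)$. Apply Lemma 3.2. ∎

**Example 3.4.** The relaxation $(SDP_{BP-1})$ of [7] can have infinite distortion. For $\phi=\mathbf 1$ we have $\mathrm K^1_\phi=\mathbb R^n_+$, and its cone constraints reduce to $Y\succeq0$ and $\|x\|_2\le\mathbf 1^\top x$. They admit $Y=1\oplus aa^\top$ with $a=e_1-e_2$. Every factor $(t,u)$ of a completely positive $Y'\preceq Y$ has $u\in\mathbb Ra\cap\mathbb R^n_+=\{0\}$. Hence no multiple of $Y'$ dominates $Y$.

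### 3.3. The Maximum norm

**Corollary 3.5.** *If $\mathrm K^\infty_\phi$ has nonempty interior and $r\ge(n+1)(2n+1)$, then (14) holds with $\mathrm K^\infty_\phi$ in place of $\mathrm K^1_\phi$.*

*Proof.* The linear map $(t,x)\mapsto\big(t,(\phi^\top x\pm x_i)_{i\in[n]}\big)$ is injective. It maps $\mathbb R_+\times\mathrm K^\infty_\phi$ onto the intersection of its range with $\mathbb R_+^{2n+1}$. Apply Lemma 3.2 with a left inverse $\Pi$, and Corollary 2.11. ∎

**Example 3.6.** The relaxation $(SDP_{BP-\infty})$ of [7] can also have infinite distortion. For $\phi=e_n$ its cone constraints are $Y\succeq0$, $x\in\mathrm K^\infty_\phi$ and $X_{ii}\le X_{nn}$. Let $0<\theta<\pi/2$. Let $G\in\mathbb R^{n\times2}$ have the first two rows $(\cos\theta,\pm\sin\theta)$, the last row $(1,0)$, and zeros elsewhere. Then $Y=1\oplus GG^\top$ is admitted.

Each factor of a matrix $Y'\in C^*_{\mathbb R_+\times\mathrm K^\infty_\phi}$ with $Y'\preceq Y$ has the form $(t,Gu)$ with $|u_2|\le u_1\tan(\theta/2)$. The squares $u_1^2$ of these factors sum to at most $1$. So $Y\preceq\gamma Y'$ forces $\gamma\ge\cot^2(\theta/2)$, which is unbounded as $\theta\to0$.

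## 4. Conclusions

For every BP cone of the Manhattan or the Maximum norm with nonempty interior, the best distortion among semidefinite relaxations of size $\exp(n^{o(1)})$ is $n^{1/2+o(1)}$. The relaxations of [7] can be improved to this level by a doubly nonnegative constraint. No relaxation of polynomial or quasi-polynomial size gains more than a further polylogarithmic factor. The lower bound holds for every proper polyhedral cone, and in particular for relaxations of the completely positive cone in Burer's reformulation.

We have not determined the exact power of the logarithm, nor the exact dependence on $r$ when $\log r$ is a fixed power of $n$. Our arguments also do not treat Theorem 2.10 with $\varepsilon=0$, or semidefinite descriptions that are designed after the equations $Ax=b$ are known.
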